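\documentclass[onecolumn,journal,12pt]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corol}{Corollary}
\newtheorem{defn}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\eps}{\varepsilon}
\newcommand{\la}{\lambda}
\newcommand{\sm}{\setminus}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\sN}{\mathsf{N}}
\newcommand{\bU}{\mathbf{U}}
\newcommand{\bV}{\mathbf{V}}
\newcommand{\bT}{\mathbf{T}}
\newcommand{\bM}{\mathbf{M}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\rX}{\bar{\mathbf{X}}}
\newcommand{\rY}{\bar{\mathbf{Y}}}
\newcommand{\rZ}{\bar{\mathbf{Z}}}

\title{Secret Keys from Correlated Sources and Reversely Degraded Channels: A Strong Converse, and the Second-Order Term for Regular Systems}
\author{Claude}
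\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Two terminals observe correlated discrete memoryless sources and generate a secret key over a reversely degraded wiretap channel. The eavesdropper observes no source, and the legitimate channel has positive capacity. Khisti, Diggavi and Wornell found the secret-key capacity $C$ of this model. We study the longest key obtainable from $n$ channel uses with error probability $\eps>0$ and variational leakage $\delta>0$, where $\eps+\delta<1$. For every such system this length is $nC+O(\sqrt n)$, so the strong converse holds. We then determine the coefficient of $\sqrt n$ for regular systems. Regularity means, roughly, that the source is dependent and has full support, that the degradations are strict, and that no noisy subchannel favoring the eavesdropper can imitate an optimal quantizer of the source. A binary example shows that the last condition cannot be removed: when the channel matches the quantizer, using part of the source as an uncoded pad gives a strictly longer key than the formula predicts.
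\end{abstract}

\section{Introduction}

Terminals that hold correlated data and share an overheard channel have two resources from which to build a secret key. Secrecy from the channel is the subject of the wiretap model~\cite{wyner,ck}. Secrecy from the data is the subject of the source model~\cite{maurer,ac}, which was solved for a one-way public link of limited rate in~\cite{cn}. Khisti, Diggavi and Wornell~\cite{kdw} combined the two resources. Their main theorem gives the secret-key capacity $C$ when the channel is a product of degraded subchannels, some favoring the receiver and the others favoring the eavesdropper. We call these two groups the forward and the reversed component.

That theorem concerns vanishing error and leakage, and only the linear growth of the key. It does not say whether fixed tolerances allow a higher rate, or how much is lost at a finite blocklength. We address both questions for finite alphabets, with no source at the eavesdropper and a legitimate channel of positive capacity. If the tolerances are positive and sum to less than one, the optimal key length is $nC+O(\sqrt n)$. If the system is also regular (Definition~\ref{def:reg}), the length is $nC+s^*\sqrt n+o(\sqrt n)$, where $s^*$ solves a Gaussian optimization problem with single-letter parameters. The maximizer in the capacity formula need not be unique.

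The main difficulty is a noisy reversed component. It carries the description of the source, but every additional nat placed in it is also given to the eavesdropper. Moreover, its noise could in principle do part of the work of the quantizer. We give a single-letter condition which excludes this. Under that condition we use Talagrand's inequality on influences to show that every nearly optimal code is essentially digital, and the receiver then faces two separate decoding constraints. When the condition fails, the two constraints can merge into one, and the key can be longer.

In related work, the capacity formula of~\cite{kdw} was extended to secret messages and to sources with degraded components in~\cite{per}, and to less noisy orderings in~\cite{bps}. A general inner bound under semantic security appears in~\cite{bunin}. These are first-order results. Strong converses are known for the wiretap channel alone~\cite{htw1,tw} and for key generation over a noiseless rate-limited link~\cite{tw}. Second-order bounds for those two models appear in~\cite{ysp} and~\cite{lvv,hsk}, and the second-order term with unlimited interaction in~\cite{htw2}. To our knowledge, neither the strong converse nor the second-order term was known for the joint model.

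The work closest in method is Zhou's second-order solution of the Wyner--Ziv problem~\cite{zhou}, which refines the type-dependent codes of Li and Li~\cite{lili}. Like those works we adapt the code to the type of the source, and like~\cite{zhou} we use an optimality gap to locate the posteriors induced by a code. We also borrow the change of measure of~\cite{tw}, the functional form of the source inequality in~\cite{lvv}, and the use of variance inequalities for output densities in~\cite{pv}.

Section~\ref{sec:prob} defines the problem and Section~\ref{sec:res} states the results. The lower and upper bounds are proved in Sections~\ref{sec:ach} and~\ref{sec:conv}, except for the part of the upper bound that concerns noisy reversed components, which is in Section~\ref{sec:noisy}. Section~\ref{sec:bin} treats the binary example and Section~\ref{sec:end} concludes.

\section{Problem Statement}\label{sec:prob}

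All alphabets are finite and logarithms are natural. Bold letters denote whole sequences, and $V_{\sm i}$ is $\bV$ without its $i$th letter. We write $\imath(\cdot\,;\cdot)$ for information density and $\pi F$ for the output law of a kernel $F$ with input law $\pi$. The symbols $O_P$ and $o_P$ denote orders in probability.

\subsection{Sources, channels and codes}

The sender and the receiver observe $\bU$ and $\bV$, which consist of $N=\lfloor\beta n\rfloor$ independent copies of $(U,V)\sim p_{UV}$. Here $\beta>0$, the marginals are positive, and $F=p_{V|U}$. The following memoryless channel is used $n$ times.

\begin{defn}
A \emph{reversely degraded channel} is the product of a forward component $X\to Y\to Z$, with successive kernels $W$ and $\Theta$, and an independent reversed component $\bar X\to\bar Z\to\bar Y$, with successive kernels $\bar W_e$ and $\bar\Theta$. The receiver observes $(Y,\bar Y)$ and the eavesdropper observes $(Z,\bar Z)$. We put $\bar W=\bar W_e\bar\Theta$.
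\end{defn}

Grouping the subchannels in~\cite[Def.~2]{kdw} gives this form. Either component may be absent, in which case its alphabets have one letter. We assume throughout that every output letter can occur and that the receiver's channel $W\times\bar W$ has positive capacity.

\begin{defn}
A \emph{code} consists of a randomized map $\bU\mapsto(K,\bX,\rX)$ with $K\in\cK$, and an estimate $\hat K$ computed from $(\bV,\bY,\rY)$. Its \emph{error} is $\Pr(K\ne\hat K)$. Its \emph{leakage} is the total variation distance between $P_{K\bZ\rZ}$ and $\mathrm{unif}_{\cK}\times P_{\bZ\rZ}$. The largest $\log|\cK|$ among codes with error at most $\eps$ and leakage at most $\delta$ is $S_n(\eps,\delta)$.
\end{defn}

We always take $\eps,\delta>0$ and $\eps+\delta<1$.

\subsection{The capacity and its multipliers}

Let $\bar C$ be the capacity of $\bar W$. The capacity found in~\cite[Thm.~1]{kdw} is
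\begin{equation}\label{eq:C}
C=\max\big\{\beta I(T;V)+I(X;Y|Z):\ \beta I(T;U|V)\le I(X;Y)+\bar C\big\},
\end{equation}
where $T\to U\to V$. A triple $(T,X,\bar X)$ is \emph{optimal} if $(T,X)$ attains~\eqref{eq:C} and $\bar X$ attains $\bar C$.

We identify $T$ with the law of its posterior $p_{U|T}(\cdot|T)$, a measure on the simplex with mean $p_U$. By Carath\'eodory's theorem, finitely supported measures suffice for every quantity below. In this form~\eqref{eq:C} is a convex problem with a strictly feasible point. Hence there is a $\la\ge0$ such that
\begin{gather}
C=\beta\phi+\psi+\la\bar C,\label{eq:dual}\\
\phi=\max_T\{I(T;V)-\la I(T;U|V)\},\qquad \psi=\max_X\{I(X;Y|Z)+\la I(X;Y)\}.\notag
\end{gather}
The number $\phi$ is the value at $p_U$ of the upper concave envelope of
\[
\Psi(\pi)=(1+\la)D(\pi F\|p_V)-\la D(\pi\|p_U).
\]
A supporting hyperplane gives a function $g$ such that
\begin{equation}\label{eq:g}
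\E g(U)=\phi,\qquad \Psi(\pi)\le\sum_u\pi(u)g(u)\quad\text{for all }\pi.
\end{equation}
Let $\Pi$ be the set of $\pi$ for which equality holds. It contains the posteriors of every optimal $T$.

\subsection{Regular systems}

A kernel is \emph{contracting} if no two of its rows have disjoint supports.

\begin{defn}\label{def:unm}
A kernel $\bar W$ with positive entries is \emph{unmatched} if the following holds for every joint law of a $\mathcal U$-valued variable $U'$ and an input $\bar X$: if $p_{U'|\bar Y}(\cdot|y)\in\Pi$ for every $y$, then these posteriors are all equal.
\end{defn}

\begin{defn}\label{def:reg}
The system is \emph{regular} if $p_{UV}$ has positive entries, $I(U;V)>0$, $\Theta$ is contracting, and one of the following holds.
\begin{itemize}
\item[(a)] $\bar Y$ is a function of $\bar X$.
\item[(b)] $\la=0$.
\item[(c)] $\la>0$, $\Pi$ is finite, $\bar\Theta$ is contracting, and $\bar W$ has positive entries, has distinct rows and is unmatched.
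\end{itemize}
\end{defn}

The two conditions on the source make $\la$, $g$ and $\Pi$ unique (Lemma~\ref{lem:opt}).

\section{Statement of Main Results}\label{sec:res}

Put $\sigma_0^2=\Var g(U)$. For an optimal triple define
\begin{subequations}\label{eq:sig}
\begin{align}
\sigma_1^2&=\beta\,\E\Var[\imath(T;V)\,|\,T,U]+\E\Var[\imath(X;Y)\,|\,X],\\
\sigma_2^2&=\E\Var[\imath(\bar X;\bar Y)\,|\,\bar X],\\
\sigma_3^2&=\E\Var[\imath(X;Z)\,|\,X].
\end{align}
\end{subequations}
Let $\cS$ be the compact set of vectors $\sigma=(\sigma_1,\sigma_2,\sigma_3)$ obtained in this way. With $\sN_0,\dots,\sN_3$ independent standard normal variables, put
\begin{align}
\eps_\sigma(b_1,b_2)&=\Pr(\sigma_1\sN_1>b_1\ \text{ or }\ \sigma_1\sN_1+\sigma_2\sN_2>b_2),\qquad
\delta_\sigma(b_3)=\Pr(\sigma_3\sN_3>b_3),\notag\\
\kappa_\alpha(c)&=\inf\big\{\alpha\,\eps_\sigma(b_1,b_2)+(1-\alpha)\,\delta_\sigma(b_3):\ \sigma\in\cS,\ b_1+\la b_2+b_3\le c\big\},\label{eq:kappa}\\
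s^*&=\sup\big\{s:\ \E\,\kappa_\alpha(\sigma_0\sN_0-s)\le\alpha\eps+(1-\alpha)\delta\ \text{ for all }\alpha\in[0,1]\big\}.\label{eq:sstar}
\end{align}
Write $s_n=(S_n(\eps,\delta)-nC)/\sqrt n$. We prove the following two bounds.

\begin{lemma}\label{lem:low}
We have $\liminf s_n>-\infty$. If the system is regular, then $\liminf s_n\ge s^*$.
\end{lemma}

\begin{lemma}\label{lem:up}
We have $\limsup s_n<\infty$. If the system is regular, then $\limsup s_n\le s^*$.
\end{lemma}

\subsection{Reversely degraded channels}

Together the two bounds give our main result.

\begin{thm}\label{thm:main}
Let $\eps,\delta>0$ and $\eps+\delta<1$. For every finite source and every finite reversely degraded channel whose legitimate channel has positive capacity,
\[
S_n(\eps,\delta)=nC+O(\sqrt n).
\]
If the system is regular, then $s^*$ is finite and
\[
S_n(\eps,\delta)=nC+s^*\sqrt n+o(\sqrt n).
\]
\end{thm}

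\subsection{Binary sources and channels}

Let $U$ be a uniform bit and let $F$ be a binary symmetric channel (BSC) with crossover probability $p\in(0,\frac12)$. Let the forward component be absent, let $\bar Z=\bar X$, and let $\bar W$ be a BSC with crossover probability $\theta\in(0,\frac12)$. Write $h$ for binary entropy, $*$ for binary convolution and $Q$ for the normal tail function. Suppose that $\bar C<\beta h(p)$, and define $a\in(0,\frac12)$ by $\beta[h(p*a)-h(a)]=\bar C$. With $L(x)=\log\frac{1-x}{x}$ we have
\begin{equation}\label{eq:binpar}
\frac{\la}{1+\la}=\frac{(1-2p)L(p*a)}{L(a)},\qquad
\sigma_1^2=\beta p(1-p)L(p*a)^2,\qquad \sigma_2^2=\theta(1-\theta)L(\theta)^2,
\end{equation}
and
\begin{equation}\label{eq:bins}
s^*=-\min\Big\{b_1+\la b_2:\ \eps_\sigma(b_1,b_2)\le\frac{\eps}{1-\delta}\Big\}.
\end{equation}

\begin{corol}\label{cor:bin}
In this example, if $\theta>a$ (as is always the case when $\beta\le1$), then $s_n\to s^*$. If $\theta=a$, then
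\[
\liminf s_n\ \ge\ -\sqrt{(1+\la)^2\sigma_1^2+\la^2\sigma_2^2}\;Q^{-1}\Big(\frac{\eps}{1-\delta}\Big)\ >\ s^* .
\]
\end{corol}

\subsection{Remarks}

\begin{enumerate}
\item The formula describes a budget. The sender sees the fluctuation $\sigma_0\sN_0$ of her source and divides $\sigma_0\sN_0-s$ among three margins. The margin $b_1$ protects against confusion within a bin, $b_2$ against confusion between bins, and $b_3$ against leakage. Each unit of $b_2$ costs $\la$ units of key.

\item When $\theta=a$, every requirement of case (c) holds except that $\bar W$ is matched. That requirement therefore cannot be deleted from Theorem~\ref{thm:main}. A comparable advantage of uncoded transmission is known in lossy source-channel coding~\cite{kv}.

\item Suppose $\Pi$ is finite. A positive kernel $\bar W$ is unmatched if all ratios $\bar W(y|x)/\bar W(y|x')$ are close enough to one, since the posteriors are then too close to be distinct points of $\Pi$.

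It is also unmatched if $|\bar{\mathcal Y}|>|\Pi|(|\bar{\mathcal X}|-1)$ and every $|\bar{\mathcal X}|$ columns are linearly independent, which is true of almost every kernel of that size. Indeed, some $|\bar{\mathcal X}|$ outputs then share a posterior $\pi$. Their columns annihilate $p_{U'\bar X}(u,\cdot)-\pi(u)p_{\bar X}$, so this vector vanishes.

A product of unmatched kernels is unmatched, as one sees by changing one output at a time.

\item If $U$ is binary, $p_{UV}$ is positive, $I(U;V)>0$ and $\la>0$, then $\Pi$ is finite. By Lemma~\ref{lem:opt} it is a compact subset of the open simplex, and it is the zero set of a nonzero analytic function of one variable.
\end{enumerate}

\section{Achievability: Coding Theorem}\label{sec:ach}

Let $\Gamma(r)=\max\{I(T;V):I(T;U|V)\le r\}$, which is concave and nondecreasing. For an optimal triple put $r_0=(I(X;Y)+\bar C)/\beta$, so that $I(T;V)=\Gamma(r_0)$. The following facts are proved in Appendix~\ref{app:opt}.

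\begin{lemma}\label{lem:opt}
(i) There are a positive pmf $q_Y$ and a kernel $q_{Y|Z}$ such that, for every $x$,
\begin{equation}\label{eq:kkt}
\E\Big[\log\frac{p_{Y|XZ}(Y|x,Z)}{q_{Y|Z}(Y|Z)}+\la\log\frac{W(Y|x)}{q_Y(Y)}\,\Big|\,X=x\Big]\le\psi .
\end{equation}
If $\Theta$ is contracting, we may take $q_{Y|Z}(y|z)=q_Y(y)\Theta(z|y)/q_Z(z)$ with $q_Z=q_Y\Theta$.

(ii) Some optimal triple has $r_0>0$. Every $\pi\in\Pi$ satisfies, for $u$ in its support,
\begin{equation}\label{eq:stat}
(1+\la)\sum_vF(v|u)\log\frac{\pi F(v)}{p_V(v)}-\la\log\frac{\pi(u)}{p_U(u)}=g(u).
\end{equation}

(iii) Let $p_{UV}$ be positive and $I(U;V)>0$. Then $C>0$, every optimal triple has $r_0>0$ and $\sigma_1>0$, the function $\Gamma$ is differentiable on $(0,\infty)$, and $\la=\Gamma'(r_0)$. If $\la>0$, every $\pi\in\Pi$ has full support.
\end{lemma}

For a regular system, $\sigma_1$ is thus bounded away from zero on $\cS$. Varying $b_1$ shows that $\kappa_\alpha$ is Lipschitz. It is also nonincreasing, is at most $\min(\alpha,1-\alpha)$, and tends to zero at $+\infty$.

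\subsection{Codebook Construction}

We may assume $C>0$. The first $\lceil n^{1/4}\rceil$ channel uses carry a header with polynomially many values, which the receiver decodes with vanishing maximal error. In the analysis we reveal the header to the eavesdropper, so that error and leakage are averages over its value. A finite mixture of such codes is again such a code, because the choice can be announced in the header. By Carath\'eodory's theorem, a mixture of three codebooks reproduces the average error and leakage of a random codebook. It therefore suffices to bound these averages.

Let $N_2=\lfloor n^{2/3}\rfloor$ and $N_1=N-N_2$. The header announces the type $\hat p$ of $U^{N_1}$. Fix a constant $c_0$. Types with $\|\hat p-p_U\|>c_0/\sqrt n$ have probability $O(c_0^{-2})$, and we count them as failures of both criteria. We condition on any other type. All estimates below are uniform over these types.

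Choose an optimal triple with $r_0>0$ and real numbers $s,b_1,b_2$. We require $b_1=b_2$ if $\bar C=0$, and $b_1,b_2>0$ if $\sigma_1=0$. Put
\[
d_U=\frac{N_1}{\sqrt n}\sum_u(\hat p(u)-p_U(u))\,\E[\imath(T;U)\,|\,U=u],
\]
and define $d_V$ likewise with $\imath(T;V)$. Let $w=d_V-d_U-b_2$, let $T'$ attain $\Gamma(r_0+w\sqrt n/N_2)$, and put
\[
w'=N_2\big(I(T';V)-\Gamma(r_0)\big)/\sqrt n .
\]
The numbers $d_U,d_V,w$ are bounded. So is $w'$, because $\Gamma$ is Lipschitz near $r_0$. For a regular system, $w'=\la w+o(1)$.

Define a joint law $P_{\bT\bU}$ as follows. Round $\hat p(u)p_{T|U}(t|u)$ to a joint type with marginal $\hat p$, without enlarging its support. The first $N_1$ pairs are uniform on this type class. The last $N_2$ pairs are independent copies of $(T',U)$. Set
\begin{align*}
\ell&=N(\Gamma(r_0)+r_0)+(d_U+w+w')\sqrt n+n^{2/5},\\
m&=n\bar C+(b_1-b_2)\sqrt n,\qquad\qquad |\cK|=\lceil e^{nC+s\sqrt n}\rceil .
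\end{align*}
For each index $i\le\lceil e^\ell\rceil$, draw independently a word $\bT(i)\sim P_\bT$, a uniform key label $K(i)$, a uniform bin $\mu(i)\le\lceil e^m\rceil$ and a channel word $\bX(i)$. For each bin $\mu$, draw a word $\rX(\mu)$. The channel words fill the remaining channel uses and are uniform on type classes obtained by rounding $p_X$ and $p_{\bar X}$ in the same way.

\subsection{Encoding}

The sender uses a likelihood encoder~\cite{scp}. She selects an index $\nu$ with probability proportional to $P_{\bU|\bT}(\bU|\bT(\nu))$, declares the key $K(\nu)$, and sends $\bX(\nu)$ and $\rX(\mu(\nu))$.

In the \emph{ideal experiment}, $\nu$ is uniform and $\bU\sim P_{\bU|\bT}(\cdot|\bT(\nu))$. It differs from the real experiment only in the law of $\bU$. By the soft covering lemma~\cite[Sec.~VII]{cuff}, the expected total variation distance between the two is at most
\[
\Pr\big(\imath(\bT;\bU)>\ell-\gamma\big)+e^{-\gamma/2}\qquad\text{for every }\gamma>0 .
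\]
Counting types shows that the first $N_1$ pairs contribute at most $N_1I(T;U)+d_U\sqrt n+O(\log n)$ to $\imath(\bT;\bU)$. The others contribute $N_2I(T';U)+O_P(n^{1/3})$. Hence $\imath(\bT;\bU)\le\ell-n^{2/5}+O_P(n^{1/3})$, and the distance vanishes. From now on we work in the ideal experiment.

\subsection{Decoding}

The receiver decodes source and channel jointly, as in~\cite{tuncel}. He computes
\[
\imath_1(i)=\sum_k\imath(T_k(i);V_k)+\sum_j\imath(X_j(i);Y_j),\qquad
\imath_2(i)=\sum_j\imath(\bar X_j(\mu(i));\bar Y_j),
\]
using the density of $T'$ in the last $N_2$ source positions. He looks for a unique $i$ such that
\begin{equation}\label{eq:tests}
\imath_1(i)>\ell-m+n^{2/5}\qquad\text{and}\qquad \imath_1(i)+\imath_2(i)>\ell+n^{2/5},
\end{equation}
and outputs $K(i)$.

\subsection{Error Probability Analysis}

Averaged over codebooks, the pmf of $(\bV,\bY,\rY)$ is at most $n^{O(1)}$ times the product of the single-letter output laws. Let $i\ne\nu$. Then $\E e^{\imath_1(i)}\le n^{O(1)}$. Given $\mu(i)\ne\mu(\nu)$, also $\E e^{\imath_1(i)+\imath_2(i)}\le n^{O(1)}$. The event $\mu(i)=\mu(\nu)$ has probability at most $e^{-m}$ and is independent of $\imath_1(i)$. By Markov's inequality and a union bound, a wrong index passes~\eqref{eq:tests} with probability at most $n^{O(1)}e^{-n^{2/5}}$.

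For the true index,
\[
\E\imath_1(\nu)=N\Gamma(r_0)+nI(X;Y)+(d_V+w')\sqrt n+o(\sqrt n),\qquad \E\imath_2(\nu)=n\bar C+o(\sqrt n).
\]
The means of the two statistics in~\eqref{eq:tests} thus exceed their thresholds by $b_1\sqrt n$ and $b_2\sqrt n$, up to $o(\sqrt n)$. The last $N_2$ source terms fluctuate by $O_P(n^{1/3})$. Given the selected words and $\bU$, the other terms are independent and bounded. Their total means are fixed by the types, and their total variances are $n\sigma_1^2+o(n)$ and $n\sigma_2^2+o(n)$. The central limit theorem gives
\begin{equation}\label{eq:err}
\text{error}\le\eps_\sigma(b_1,b_2)+o(1).
\end{equation}

\subsection{Secrecy Analysis}

Reveal $\mu=\mu(\nu)$ to the eavesdropper, who can then simulate $\rZ$. Fix the codebook apart from the key labels. Averaged over these labels, the leakage is at most
\[
\Pr\big(-\log P(\nu|\mu,\bZ)<\log|\cK|+\gamma\big)+e^{-\gamma/2}.
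\]
This is the smoothed form of privacy amplification~\cite{bbcm}. The part of the joint law on the displayed event contributes at most its mass, and Cauchy--Schwarz bounds the rest. Now
\[
-\log P(\nu|\mu,\bZ)=\ell-m-\sum_j\imath(X_j;Z_j)+\log\frac{P(\mu,\bZ)}{\lceil e^m\rceil^{-1}\prod_jp_Z(Z_j)}+O(1).
\]
The last logarithm is below $-\gamma$ with probability at most $e^{-\gamma}$. Moreover,
\[
\ell-m-\log|\cK|-nI(X;Z)=b_3^\circ\sqrt n+o(\sqrt n),\qquad b_3^\circ=d_V+w'-b_1-s .
\]
Taking $\gamma=\log n$, we obtain for each $t>0$
\begin{equation}\label{eq:leak}
\text{leakage}\le\delta_\sigma(b_3^\circ-t)+o(1).
\end{equation}

\subsection{Choice of Parameters}

For the first claim of Lemma~\ref{lem:low}, take $c_0$ and $b_1=b_2$ large, and then take $s$ sufficiently negative in~\eqref{eq:leak}.

Now let the system be regular and $s<s^*$. Put $c=n^{-1/2}\sum_{k\le N_1}(g(U_k)-\phi)-s$. This function of the type converges in law to $\sigma_0\sN_0-s$, and it is constant if $\sigma_0=0$. By~\eqref{eq:stat}, $(1+\la)d_V-\la d_U=c+s$ for every optimal triple. Therefore
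\[
b_3^\circ=c-b_1-\la b_2+o(1).
\]

Let $\mathcal R$ be the convex set of pairs that asymptotically bound the error and leakage of some finite mixture of our codes. Fix $\alpha$ and $t>0$, and cut a large bounded range into intervals of length $t$. When $c\in[c',c'+t)$, use a triple and margins that come within $t$ of the infimum $\kappa_\alpha(c'-t)$. If $\bar C=0$, then $\sigma_2=0$, and we replace $b_1$ and $b_2$ by their minimum. For large $n$ we have $b_3^\circ\ge b_3+t/2$. So~\eqref{eq:err} and~\eqref{eq:leak} bound error and leakage by step functions of $c$, whose expectations converge. Letting $t\to0$, and letting the range and $c_0$ grow, gives
\[
\inf_{(\eps',\delta')\in\mathcal R}\{\alpha\eps'+(1-\alpha)\delta'\}\le\E\kappa_\alpha(\sigma_0\sN_0-s)<\alpha\eps+(1-\alpha)\delta .
\]
The strict inequality is proved in Appendix~\ref{app:strict}. Since it holds for every $\alpha\in[0,1]$, no line separates $\mathcal R$ from the quadrant $\{\eps'<\eps,\ \delta'<\delta\}$. Hence $\mathcal R$ meets this quadrant, and Lemma~\ref{lem:low} follows.

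\section{Proof of the Upper Bound (Lemma~\ref{lem:up})}\label{sec:conv}

We first rewrite the converse of~\cite{kdw} as identities between random variables. These give the strong converse. For a nearly optimal code we then show that the terms which are not sums of independent variables are almost determined by what the sender knows.

\subsection{Preliminaries}

Call $\Delta$ a \emph{slack} if $\E e^{-\Delta}\le1$. The logarithm of the ratio of a true conditional pmf to any other conditional pmf is a slack. Since $e^{-x}-1+x\ge(x^-)^2/2$ and $x^-\le e^{-x}$, a slack satisfies
\begin{equation}\label{eq:slack}
\E\Delta\ge0,\qquad \E\Delta^-\le1,\qquad \E|\Delta|\le\E\Delta+\sqrt{8\,\E\Delta}.
\end{equation}

Let $f$ depend on $B$ and on $O(n)$ letters that are independent given $B$, and let $f_j$ not depend on the $j$th letter. The Efron--Stein inequality~\cite[Thm.~3.1]{blm} gives $\E\Var[f|B]\le\sum_j\E(f-f_j)^2$. We call the differences $f-f_j$ \emph{increments}. For the logarithm of a joint pmf we take $f_j$ to be the logarithm of the marginal. The increment is then the logarithm of the conditional probability of one letter, whose moments are bounded in terms of the alphabet size. For linear combinations of such logarithms we get two rules.
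\begin{itemize}
\item[(V1)] Always $\E\Var[f|B]=O(n)$.
\item[(V2)] If the increments are slacks, or differences of slacks, and the means of these slacks sum to $o(n)$, then $\E\Var[f|B]=o(n)$.
\end{itemize}
Rule (V2) follows by applying~\eqref{eq:slack} and $\E\Delta^2\le(\E|\Delta|)^{2/3}(\E\Delta^4)^{1/3}$ to the slack with a uniformly random index.

A contracting kernel $\Theta$ has a constant $\vartheta<1$ such that
\begin{equation}\label{eq:sdpi}
D(\pi\Theta\|\pi'\Theta)\le\vartheta D(\pi\|\pi')\qquad\text{for all }\pi,\pi'.
\end{equation}
One may take for $\vartheta$ the largest total variation distance between two rows~\cite{cohen}.

\begin{lemma}\label{lem:contr}
Let $(B,\bX)$ have any law, and let $\bY,\bZ$ be generated from $\bX$ by $W$ and $\Theta$. Put $\mathcal I=\sum_jI(X_j;Y_j|B,Y_{\sm j})$.

(i) $\mathcal I\le I(\bX;\bY|B)$. If $\Theta$ is contracting, then $(1-\vartheta)\mathcal I\le I(\bX;\bY|B,\bZ)$.

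(ii) If $W$ has distinct rows and $\mathcal I=o(n)$, then $\sum_jH(X_j|B,Y_{\sm j})=o(n)$.
\end{lemma}

\begin{IEEEproof}
The first bound follows from $H(\bY|B)\ge\sum_jH(Y_j|B,Y_{\sm j})$ and memorylessness. In the same way,
\[
I(\bX;\bY|B,\bZ)\ge\sum_jI(X_j;Y_j|B,Y_{\sm j},Z_j)=\mathcal I-\sum_jI(X_j;Z_j|B,Y_{\sm j}),
\]
and~\eqref{eq:sdpi} applies. For (ii), the mutual information $I(\pi,W)$ vanishes only at point masses. By compactness, for each $t>0$ there is a $c_t$ with $H(\pi)\le t+c_tI(\pi,W)$ for all $\pi$.
\end{IEEEproof}

Next let $(J,\bU)$ have any law, and let $\bV$ be generated from $\bU$ by $F$. Define $G=\sum_ig(U_i)$ and
\begin{gather*}
\imath_U=\log\frac{P(\bU|J)}{p_U^N(\bU)},\qquad \imath_V=\log\frac{P(\bV|J)}{p_V^N(\bV)},\qquad \bar\imath_V=\E[\imath_V|J,\bU],\\
\Delta(J)=G+\la\imath_U-(1+\la)\bar\imath_V .
\end{gather*}
If $(J,B)\to\bU\to\bV$, then
\begin{equation}\label{eq:add}
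\E\Delta(J,B)=\E\Delta(J)+\la I(B;\bU|J)-(1+\la)I(B;\bV|J).
\end{equation}

\begin{lemma}\label{lem:src}
We have $\E\Delta(J)^-\le\la$ and
\begin{equation}\label{eq:src}
\E\Delta(J)\ge H(\bV|J)-\sum_iH(V_i|J,U^{i-1},V_{\sm i})\ge0 .
\end{equation}
\end{lemma}

\begin{IEEEproof}
Let $\pi_i$ be the law of $U_i$ given $(J,U^{i-1},V_{i+1}^N)$. Then $\pi_iF$ is the law of $V_i$ given the same variables, with or without $V^{i-1}$. Telescoping $H(U^i,V_{i+1}^N|J)$ gives
\[
\E\imath_U-\E\imath_V=\sum_i\E\big[D(\pi_i\|p_U)-D(\pi_iF\|p_V)\big].
\]
The middle expression in~\eqref{eq:src} equals $\sum_i\E D(\pi_iF\|p_V)-\E\imath_V$, and it is nonnegative by the chain rule. Hence $\E\Delta(J)$ exceeds it by $\sum_i\E[\sum_u\pi_i(u)g(u)-\Psi(\pi_i)]$, which is nonnegative by~\eqref{eq:g}.

For the first claim, fix a value of $J$ and $\gamma>0$. Suppose the event $\{\Delta(J)<-\la\gamma\}$ has conditional probability $b>0$, and let $\rho$ be the law of $\bU$ given this value and this event. Then $D(\rho\|p_U^N)=\E_\rho\imath_U+\log(1/b)$ and $D(\rho F^N\|p_V^N)\ge\E_\rho\bar\imath_V$. Inequality~\eqref{eq:src}, applied to $\rho$ with a constant in place of $J$, gives $\E_\rho\Delta(J)\ge-\la\log(1/b)$. This is impossible if $\la=0$, and it gives $b\le e^{-\gamma}$ otherwise. Integrate over $\gamma$.
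\end{IEEEproof}

\subsection{Three Identities}

Write $\bM=\rY$. In this subsection $(K,\bU,\bX,\bM)$ may have any law, provided that $\bV$ and $(\bY,\bZ)$ are generated from $\bU$ and $\bX$ by their kernels. Take $J=(K,\bM,\bY)$ and put
\begin{gather*}
h_B=-\log P(K|\bM,\bY,\bV),\quad h_Y=-\log P(K|\bM,\bY),\quad h_E=-\log P(K|\bM,\bZ),\\
\xi=\imath_V-\bar\imath_V,\qquad R=\imath_U-\bar\imath_V,\qquad \Lambda=\log\frac{P(\bU|\bM)}{p_U^N(\bU)},\\
\Sigma_Y=\sum_j\log\frac{W(Y_j|X_j)}{q_Y(Y_j)},\qquad \Sigma_{Y|Z}=\sum_j\log\frac{p_{Y|XZ}(Y_j|X_j,Z_j)}{q_{Y|Z}(Y_j|Z_j)}.
\end{gather*}
Bayes' rule gives
\begin{align}
h_E&=h_Y+\Sigma_{Y|Z}-\Delta_1-\Delta_2,\label{eq:E}\\
h_B&=h_Y-\imath_V+\Delta_3=h_Y-G-\la R-\xi+\Delta_3+\Delta(J),\label{eq:B1}\\
h_B&=R-\xi-\Sigma_Y-\Lambda+\Delta_3+\Delta_4,\label{eq:B2}
\end{align}
where
\begin{align*}
\Delta_1&=\log\frac{P(\bY|\bM,\bZ)}{q_{Y|Z}^n(\bY|\bZ)},&
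\Delta_2&=\log\frac{P(\bY|\bX,\bZ)}{P(\bY|K,\bM,\bZ)},\\
\Delta_3&=\log\frac{P(\bV|\bM,\bY)}{p_V^N(\bV)},&
\Delta_4&=\log\frac{W^n(\bY|\bX)P(\bU|\bM)}{q_Y^n(\bY)P(K,\bU|\bM,\bY)}.
\end{align*}
The first three are slacks. So is the fourth, because
\[
\E e^{-\Delta_4}\le\sum_{k,\mathbf u,\mathbf m,\mathbf y}P(\mathbf m)\,P(k|\mathbf m,\mathbf u)\,q_Y^n(\mathbf y)\,P(k,\mathbf u|\mathbf m,\mathbf y)\le1 .
\]
Eliminating $h_Y$ and $R$, we get
\begin{multline}\label{eq:master}
h_E-(1+\la)h_B=(\Sigma_{Y|Z}+\la\Sigma_Y)+\la\Lambda+G+(1+\la)\xi\\
-\big[\Delta_1+\Delta_2+(1+\la)\Delta_3+\la\Delta_4+\Delta(J)\big].
\end{multline}

\subsection{The Strong Converse}

Take a code with error at most $\eps$ and leakage at most $\delta$. The event $\{K=\hat K,\ h_B>\log n\}$ has probability at most $1/n$. The event $\{h_E<\log|\cK|-\log n\}$ has probability at most $1/n$ under $\mathrm{unif}_\cK\times P_{\bM\bZ}$. The eavesdropper can simulate $\bM$. Hence
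\begin{equation}\label{eq:spec}
\Pr(h_B>\log n)\le\eps+\tfrac1n,\qquad \Pr(h_E<\log|\cK|-\log n)\le\delta+\tfrac1n .
\end{equation}
The second bound also holds with $\rZ$ in place of $\bM$.

Let $\bar q$ be the capacity-achieving output law of $\bar W$, and let $\bar\Sigma=\log[\bar W^n(\bM|\rX)/\bar q^n(\bM)]$. Given $\rX$, this sum has mean at most $n\bar C$ and variance $O(n)$. Also
\[
\bar\Sigma-\Lambda=\log\frac{\bar W^n(\bM|\rX)}{P(\bM|\bU)}+\log\frac{P(\bM)}{\bar q^n(\bM)}
\]
is a sum of two slacks. Therefore
\begin{equation}\label{eq:Lam}
\E(\Lambda-\bar\Sigma)^+=O(1),\qquad \E(\bar\Sigma-n\bar C)^+=O(\sqrt n).
\end{equation}
Given $\bX$, the sum $\Sigma_{Y|Z}+\la\Sigma_Y$ has mean at most $n\psi$, by~\eqref{eq:kkt}, and variance $O(n)$. Further, $G=N\phi+O_P(\sqrt n)$, and $\E\xi^2=O(n)$ by (V1). The negative part of the bracket in~\eqref{eq:master} has bounded mean. So by~\eqref{eq:dual} the right side of~\eqref{eq:master} is at most $nC+O_P(\sqrt n)$, uniformly over codes. By~\eqref{eq:spec}, the left side is at least $\log|\cK|-(2+\la)\log n$ with probability at least $1-\eps-\delta-2/n$. This proves the first claim of Lemma~\ref{lem:up}.

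\subsection{Reduction to Nearly Optimal Laws}

From now on the system is regular. We merge inputs with equal rows of $W$, which changes nothing. Define
\begin{align*}
\Omega&=(K,\bU,\bX,\rX,\bM),& \bM^*&=\bM &&\text{in cases (a) and (b)},\\
\Omega&=(K,\bU,\bX,\rX),& \bM^*&=\rZ &&\text{in case (c)}.
\end{align*}
A star on a quantity means that $\bM^*$ replaces $\bM$ in its definition.

Suppose that for infinitely many $n$ there is a code with tolerances $(\eps,\delta)$ and $\log|\cK|\ge nC+s\sqrt n$. Put $c=(G-N\phi)/\sqrt n-s$ and
\[
e_1(\Omega)=\Pr(h_B>\log n\,|\,\Omega),\qquad e_3(\Omega)=\Pr(h_E^*<nC+s\sqrt n-\log n\,|\,\Omega).
\]
We shall show that, for all $\alpha\in[0,1]$ and $\eta>0$, the event
\[
\mathcal G=\{\alpha e_1+(1-\alpha)e_3<\kappa_\alpha(c)-\eta\}
\]
has vanishing probability. By~\eqref{eq:spec} and the central limit theorem for $G$, it then follows that $\E\kappa_\alpha(\sigma_0\sN_0-s)\le\alpha\eps+(1-\alpha)\delta$ for all $\alpha$. Thus $s\le s^*$, which is the second claim of Lemma~\ref{lem:up}.

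Suppose instead that $\Pr(\mathcal G)\ge\eta$ along a subsequence, decreasing $\eta$ if necessary. Let $\tilde P=P(\cdot|\mathcal G)$. Since $\mathcal G$ is determined by $\Omega$, all conditional laws given $\Omega$ are unchanged.

On $\mathcal G$ we have $e_1,e_3\le1-\eta$, because $\kappa_\alpha\le\min(\alpha,1-\alpha)$. Chebyshev's inequality then gives
\begin{align*}
\E[h_B|\Omega]&\le\log n+\sqrt{\Var[h_B|\Omega]/\eta},\\
\E[h_E^*|\Omega]&\ge nC+s\sqrt n-\log n-\sqrt{\Var[h_E^*|\Omega]/\eta}.
\end{align*}
By (V1) and $\tilde P\le P/\eta$, both $\tilde\E h_B$ and $\tilde\E(nC-h_E^*)^+$ are $O(\sqrt n)$.

Let $\tilde h_B,\tilde h_E^*,\tilde\Lambda$ be computed from $\tilde P$. Under $\tilde P$, the difference $h_B-\tilde h_B$ is a slack. Since $\tilde P\le P/\eta$, both $\tilde\E e^{h_E^*-\tilde h_E^*}$ and $\tilde\E e^{\tilde\Lambda-\Lambda}$ are at most $1/\eta$.

\emph{We now work under $\tilde P$ and drop the tildes.} We have shown that $P_\bU\le p_U^N/\eta$, that~\eqref{eq:Lam} still holds, and that
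\begin{equation}\label{eq:near}
\E h_B+\E(nC-h_E^*)^+=o(n).
\end{equation}
Define $e_1',e_3'$ like $e_1,e_3$, from the new variables and with $2\log n$ in place of $\log n$. By Markov's inequality and the definition of $\mathcal G$,
\begin{equation}\label{eq:contra}
\alpha e_1'+(1-\alpha)e_3'\le\kappa_\alpha(c)-\eta+o_P(1).
\end{equation}
Since $\kappa_\alpha$ is Lipschitz, the next lemma contradicts~\eqref{eq:contra} when $t$ is small.

\begin{lemma}\label{lem:normal}
There are functions $b_1,b_2,b_3$ and $\sigma\in\cS$ of $\Omega$, with $b_1+\la b_2+b_3\le c+o(1)$, such that for every $t>0$
\[
e_1'\ge\eps_\sigma(b_1+t,b_2+t)-o_P(1),\qquad e_3'\ge\delta_\sigma(b_3+t)-o_P(1).
\]
\end{lemma}

The rest of this section and the next prove this lemma. Take expectations in~\eqref{eq:master}. We have $\E G=N\phi+O(\sqrt n)$ and $\E\Lambda\le n\bar C+o(n)$, and $h_E-h_E^*$ is a slack. Together with~\eqref{eq:near} this forces
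\begin{equation}\label{eq:gaps}
\E\Delta_1,\quad \E\Delta_2,\quad \E\Delta(J),\quad \E(h_E-h_E^*),\quad \la(n\bar C-\E\Lambda)\qquad\text{all to be }o(n).
\end{equation}

\subsection{The Forward Component}\label{sub:fwd}

Put $\Sigma_Z=\Sigma_Y-\Sigma_{Y|Z}=\sum_j\log[W\Theta(Z_j|X_j)/q_Z(Z_j)]$ and
\[
A=\log\frac{P(\bZ|\bM)}{q_Z^n(\bZ)}+\log\frac{W^n(\bY|\bX)}{P(K,\bY|\bM)} .
\]
Direct substitution gives
\begin{equation}\label{eq:A}
h_Y=A-\Sigma_Y+\Delta_1,\qquad h_E=A-\Sigma_Z-\Delta_2 .
\end{equation}
We show that $A$ is insensitive to the noise of the forward component.

Let $\rho_j$ be the law of $Y_j$ given $(\bM,Z_{\sm j})$. By subadditivity of entropy and~\eqref{eq:sdpi},
\[
\E\Delta_1\ge\sum_j\E\big[D(\rho_j\|q_Y)-D(\rho_j\Theta\|q_Z)\big]\ge(1-\vartheta)\sum_j\E D(\rho_j\Theta\|q_Z).
\]
The first term of $A$ has increments $\log[\rho_j\Theta(Z_j)/q_Z(Z_j)]$. These are slacks, and their total mean is therefore $o(n)$.

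Next, $\E\Delta_2=I(\bX;\bY|K,\bM,\bZ)$. Lemma~\ref{lem:contr} gives
\begin{equation}\label{eq:X}
H(\bX|J)\le\sum_jH(X_j|K,\bM,Y_{\sm j})=o(n).
\end{equation}
The second term of $A$ has increments $\log[W(Y_j|X_j)/P(Y_j|K,\bM,Y_{\sm j})]$, which are thus also slacks of total mean $o(n)$. In cases (a) and (b), rule (V2) yields
\begin{equation}\label{eq:A0}
A^*=A_0+o_P(\sqrt n),\qquad\text{where }A_0=\E[A^*|\Omega].
\end{equation}

In all cases, the chain rule gives
\[
D(P_\bY\|q_Y^n)\le\E\Delta_1+\sum_j\E D(\rho_j\Theta\|q_Z)=o(n).
\]
Under $q_Y^n$ the type of $\bY$ is exponentially concentrated, so here it tends to $q_Y$ in probability. If $\hat p_X$ is the type of $\bX$, it follows that
\begin{equation}\label{eq:type}
\hat p_XW=q_Y+o_P(1),\quad \Sigma_Y=nI(\hat p_X,W)+o_P(n),\quad \Sigma_Z=nI(\hat p_X,W\Theta)+o_P(n).
\end{equation}

\subsection{The Source}\label{sub:src}

Let $J^+=(J,\bX)$ and let $\tau_i$ be the law of $U_i$ given $(J^+,U^{i-1})$. It does not depend on $\bY$, so it is a function of $(\Omega,\bM)$. By~\eqref{eq:add} and~\eqref{eq:X}, $\E\Delta(J^+)=o(n)$. Put $\mathcal H_i=(J^+,U^{i-1},V_{\sm i})$. Then~\eqref{eq:src} and~\eqref{eq:X} give
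\[
\sum_iH(V_i|\mathcal H_i)\ge H(\bV|J^+)-o(n)\ge H(\bV|J)-o(n).
\]
Consider the three coarser predictors
\begin{equation}\label{eq:pred}
P(V_i\in\cdot\,|J,V_{\sm i}),\qquad P(V_i\in\cdot\,|J,V^{i-1}),\qquad \tau_iF=P(V_i\in\cdot\,|J^+,U^{i-1},V^{i-1}).
\end{equation}
Each conditions on at least $(J,V^{i-1})$, so its conditional entropies sum to at most $H(\bV|J)$. Hence the log-ratios of $P(V_i|\mathcal H_i)$ to each of them are slacks of total mean $o(n)$.

Put $L_i=\log[\tau_iF(V_i)/p_V(V_i)]$. These variables are uniformly bounded. Compare the first and third predictors, and apply (V2) to $\imath_V-\sum_iL_i$ given $(\Omega,\bM,\bY)$. Then compare the second and third, and apply~\eqref{eq:slack}. The two results are
\begin{equation}\label{eq:lin}
\xi=\sum_i\big(L_i-\E[L_i|\Omega,\bM]\big)+o_P(\sqrt n),\qquad \imath_V=\sum_iL_i+o_P(n).
\end{equation}
Also, $\sum_i\log[\tau_i(U_i)/p_U(U_i)]-\imath_U$ is a slack with mean $I(\bX;\bU|J)=o(n)$, so it is $o_P(n)$.

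It remains to identify the variances. Let $\hat\rho$ be the empirical law of $\tau_1,\dots,\tau_N$. If $\sum_u\pi(u)f(\pi,u)^2$ is bounded in $\pi$, then orthogonality of martingale differences gives
\[
\frac1N\sum_if(\tau_i,U_i)=\int\sum_u\pi(u)f(\pi,u)\,d\hat\rho(\pi)+o_P(1).
\]
In particular, $\hat\rho$ has mean $p_U+o_P(1)$. Up to $o_P(n)$ we also get
\begin{gather*}
\imath_U=N\!\int\! D(\pi\|p_U)\,d\hat\rho,\qquad \imath_V=N\!\int\! D(\pi F\|p_V)\,d\hat\rho,\\
\sum_i\Var[L_i|\Omega,\bM]=N\!\int\sum_u\pi(u)\Var_{V\sim F(\cdot|u)}\Big[\log\frac{\pi F(V)}{p_V(V)}\Big]d\hat\rho .
\end{gather*}
On the other hand, \eqref{eq:E}--\eqref{eq:B2}, \eqref{eq:Lam} and~\eqref{eq:near} give
\[
\imath_V+\Sigma_Y-\Sigma_Z\ge nC-o_P(n),\qquad \imath_U-\imath_V\le\Sigma_Y+n\bar C+o_P(n).
\]
With~\eqref{eq:type}, this says that $(\hat\rho,\hat p_X)$ is feasible and optimal in~\eqref{eq:C} up to $o_P(1)$. These pairs range over a compact space, with the weak topology on $\hat\rho$, and all the functionals involved are continuous. So $(\hat\rho,\hat p_X)$ approaches the set of maximizers in probability. Two conclusions follow. First,
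\begin{equation}\label{eq:nearPi}
\sum_i\E\operatorname{dist}(\tau_i,\Pi)=o(n).
\end{equation}
Second, the pair
\begin{equation}\label{eq:vars}
\Big(\tfrac1n\Var\big[\Sigma_Y+\textstyle\sum_iL_i\,\big|\,\Omega,\bM\big],\ \tfrac1n\Var[\Sigma_Z|\Omega]\Big)
\end{equation}
is within $o_P(1)$ of the set $\{(\sigma_1^2,\sigma_3^2):\sigma\in\cS\}$.

\subsection{Proof of Lemma~\ref{lem:normal} in Cases (a) and (b)}

Put $m_Y=\E[\Sigma_Y|\Omega]$ and $m_Z=\E[\Sigma_Z|\Omega]$. By~\eqref{eq:kkt}, $(1+\la)m_Y-m_Z\le n\psi$. Define
\[
\zeta_1=\frac{\xi+\Sigma_Y-m_Y}{\sqrt n},\qquad \zeta_3=\frac{\Sigma_Z-m_Z}{\sqrt n},\qquad b_3=\frac{A_0-m_Z-nC}{\sqrt n}-s .
\]
By~\eqref{eq:A} and~\eqref{eq:A0},
\begin{equation}\label{eq:finE}
(h_E^*-nC)/\sqrt n-s\le b_3-\zeta_3+o_P(1).
\end{equation}
In both cases $\la\bar\Sigma=\la n\bar C$. Add $\la$ times~\eqref{eq:B2} to~\eqref{eq:B1}, and use~\eqref{eq:Lam}, \eqref{eq:A} and~\eqref{eq:A0}. This gives
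\[
\frac{h_B}{\sqrt n}\ge-b_1-\zeta_1-o_P(1),\qquad b_1=\frac{G+\la n\bar C+(1+\la)m_Y-A_0}{(1+\la)\sqrt n}.
\]
By~\eqref{eq:dual}, $(1+\la)b_1+b_3\le c+o(1)$. Take $b_2=b_1$ in case (a), where $\sigma_2=0$, and $b_2=n$ in case (b), where $\la=0$.

Given $\Omega$, the variables $\zeta_1$ and $\zeta_3$ are, up to $o_P(1)$, normalized sums of independent, centered and uniformly bounded terms, by~\eqref{eq:lin}. Their variances are given by~\eqref{eq:vars}. The central limit theorem, which is uniform over such sums in the L\'evy metric, proves the lemma in these cases.

\section{Noisy Reversed Components}\label{sec:noisy}

We prove Lemma~\ref{lem:normal} in case (c). Now $\bM$ is not part of $\Omega$, and we must show that $\tau_i$, $R$ and $A^*$ are insensitive to the noise of the reversed component.

Since $P_\bU\le p_U^N/\eta$, we have $\E\Lambda\le I(\bU;\bM)+O(1)$. Also $\bU\to\rX\to\bM$ and $I(\rX;\bM)\le n\bar C$. So~\eqref{eq:gaps} gives
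\begin{equation}\label{eq:rev}
I(\rX;\bM)=n\bar C-o(n),\qquad I(\rX;\bM|\bU)=o(n),\qquad I(K;\rZ|\bZ,\bM)=o(n).
\end{equation}

\subsection{The Sender Knows the Posteriors}

We use Talagrand's inequality~\cite{tal} in the form given in~\cite[Thm.~1 and the discussion following it]{cel}. Let $f$ be a function on a finite product probability space in which every letter has probability at least $w_0>0$. Let $\partial_jf=f-\E_jf$, where $\E_j$ averages over coordinate $j$. Then
\begin{equation}\label{eq:tal}
\Var f\le c(w_0)\sum_j\frac{\|\partial_jf\|_2^2}{1+\log(\|\partial_jf\|_2/\|\partial_jf\|_1)},
\end{equation}
where $c(w_0)$ does not depend on the number of coordinates.

\begin{lemma}\label{lem:T}
There are functions $T_i=T_i(\Omega)\in\Pi$ such that $\sum_i\E\|\tau_i-T_i\|=o(n)$.
\end{lemma}

\begin{IEEEproof}
There is a $d>0$, smaller than a third of the least distance between points of $\Pi$, with the following property. For any law of $(U',\bar X)$, if all posteriors $p_{U'|\bar Y}(\cdot|y)$ are within $d$ of $\Pi$, then they are within $d$ of the same point. Otherwise a limit of counterexamples would violate Definition~\ref{def:unm}, since the posteriors are continuous in the law when $\bar W$ is positive.

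For $\pi\in\Pi$, choose a Lipschitz function $\chi_\pi$ with values in $[0,1]$ that equals $1$ within $d$ of $\pi$ and $0$ within $d$ of the other points of $\Pi$. Fix $i$ and $\Omega$, and regard $f=\chi_\pi(\tau_i)$ as a function of $\bM$. The letters of $\bM$ are now independent, with probabilities at least $w_0=\min\bar W$. Put $p_i=\Pr(\operatorname{dist}(\tau_i,\Pi)>d\,|\,\Omega)$.

As $M_j$ varies, $\tau_i$ runs through the posteriors generated by the law of $(U_i,\bar X_j)$ given $(K,\bX,M_{\sm j},U^{i-1})$. So $\partial_jf=0$ unless some value of $M_j$ puts $\tau_i$ farther than $d$ from $\Pi$. That event has probability at most $p_i/w_0$. By Cauchy--Schwarz,
\[
\|\partial_jf\|_1\le\sqrt{p_i/w_0}\;\|\partial_jf\|_2 .
\]
Let $\tau_{ij}$ be the law of $U_i$ given $(K,\bX,M_{\sm j},U^{i-1})$, and put $\mathcal I_i=\sum_j\E[\|\tau_i-\tau_{ij}\|^2|\Omega]$. Since $\tau_{ij}$ does not depend on $M_j$, we have $\sum_j\|\partial_jf\|_2^2=O(\mathcal I_i)$. Thus~\eqref{eq:tal} gives
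\begin{equation}\label{eq:varf}
\Var[\chi_\pi(\tau_i)|\Omega]\le\frac{O(\mathcal I_i)}{1+\frac12\log^+(w_0/p_i)} .
\end{equation}
By the chain rule, for each $j$,
\[
\sum_i\E D(\tau_i\|\tau_{ij})=I(\bU;M_j|K,\bX,M_{\sm j})\le\log|\bar{\mathcal Y}| .
\]
Pinsker's inequality therefore gives $\sum_i\E\mathcal I_i=O(n)$.

Now take $i$ uniformly at random. Then $\mathcal I_i=O_P(1)$, and $p_i=o_P(1)$ by~\eqref{eq:nearPi}. So the variances in~\eqref{eq:varf} are $o_P(1)$. Let $T_i$ be the point of $\Pi$ whose $d$-neighborhood is most likely to contain $\tau_i$ given $\Omega$. That neighborhood has probability at least $(1-p_i)/|\Pi|$. Since $\chi_{T_i}(\tau_i)$ has vanishing variance, the other neighborhoods have probability $o_P(1)$. Together with~\eqref{eq:nearPi} this proves the lemma.
\end{IEEEproof}

\subsection{The Reversed Input Is Decodable}

Put $B=(J,\bV)$, and let $B_{\sm j}$ be $B$ without $M_j$.

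\begin{lemma}\label{lem:dec}
$\sum_jH(\bar X_j|B_{\sm j})=o(n)$ and $\sum_jI(\bar X_j;\bar Z_j|\bZ,\bar Z_{\sm j})=o(n)$.
\end{lemma}

\begin{IEEEproof}
\emph{Step 1: $J$ almost determines $\bT$.} By~\eqref{eq:stat} with $\la>0$, the map $\pi\mapsto\pi F$ is injective on $\Pi$. By Pinsker's inequality, the first and third predictors in~\eqref{eq:pred} are close on average. So by Lemma~\ref{lem:T} there are estimates $\hat T_i(B)$ with
\begin{equation}\label{eq:That}
\sum_i\Pr(\hat T_i\ne T_i)=o(n).
\end{equation}
By Fano's inequality, $I(\bT;\bV|J)=H(\bT|J)-o(n)$. Now~\eqref{eq:add} and~\eqref{eq:src} give
\[
0\le\E\Delta(J,\bT)\le\la H(\bT|J)-(1+\la)H(\bT|J)+o(n).
\]
Hence $H(\bT|J)=o(n)$.

\emph{Step 2: $\bT$ almost determines $\rX$.} Let $T_i^\circ$ be the point of $\Pi$ nearest to $\tau_i$. It differs from $T_i$ in $o(n)$ positions on average. The points of $\Pi$ have full support, so
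\[
H(\bU|\bT)\le-\sum_i\E\log T_i(U_i)=-\sum_i\E\log T_i^\circ(U_i)+o(n)=\sum_i\E H(\tau_i)+o(n).
\]
The last sum is $H(\bU|J^+)$, which is at most $H(\bU|J^+,\bT)+o(n)$ by Step 1. Thus $I(\bU;\bM|\bT)=o(n)$. Since $\bT$ is a function of $\Omega$, we have $(\bU,\bT)\to\rX\to\bM$. Therefore, by~\eqref{eq:rev},
\[
I(\rX;\bM|\bT)\le I(\bU;\bM|\bT)+I(\rX;\bM|\bU)=o(n).
\]
Lemma~\ref{lem:contr}, applied to $\bar W$, gives $H(\rX|\bT,\bM)=o(n)$. Consequently
\begin{equation}\label{eq:Xbar}
H(\rX|\bT)=o(n),\qquad H(\rX|J)=o(n).
\end{equation}

\emph{Step 3: the receiver.} Given $B$, draw $(\rX',\bT')$ from the conditional law of $(\rX,\bT)$, independently of everything else. By~\eqref{eq:That}, $\bT$ and $\bT'$ differ in $o(n)$ positions on average. Hence
\[
H(\rX'|\Omega)\le H(\bT'|\bT)+H(\rX'|\bT')=o(n).
\]
Given $\Omega$, the letters $M_j$ are independent with laws $\bar W(\cdot|\bar X_j)$. So
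\[
\sum_jI(\bar X_j';M_j|\bar X_j)\le\sum_jI(\rX';M_j|\Omega)\le I(\rX';\bM|\Omega)=o(n).
\]
Thus the law of $M_j$ given $(\bar X_j,\bar X_j')$ is close on average to $\bar W(\cdot|\bar X_j)$. The law of $(\bar X_j,\bar X_j',M_j)$ is symmetric in its first two entries, so the same conditional law is also close to $\bar W(\cdot|\bar X_j')$. The rows of $\bar W$ are distinct, so $\sum_j\Pr(\bar X_j\ne\bar X_j')=o(n)$. By Fano's inequality, $\sum_jH(\bar X_j|B)=o(n)$.

Because $\bar W$ is positive, $H(\bar X|\bar Y)$ vanishes only when the input law is a point mass. Apply the compactness argument of Lemma~\ref{lem:contr}(ii) to the law of $\bar X_j$ given $B_{\sm j}$. This gives the first claim.

\emph{Step 4: the eavesdropper.} By~\eqref{eq:rev}, \eqref{eq:Xbar} and~\eqref{eq:gaps},
\begin{align*}
I(\rX;\rZ|\bZ,\bM)&\le I(K;\rZ|\bZ,\bM)+H(\rX|K,\bZ,\bM)\\
&\le o(n)+H(\rX|J)+I(\bX;\bY|K,\bM,\bZ)=o(n).
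\end{align*}
Lemma~\ref{lem:contr}(i), applied to $\bar W_e$ and $\bar\Theta$ with side variable $\bZ$, gives the second claim.
\end{IEEEproof}

\subsection{Proof of Lemma~\ref{lem:normal} in Case (c)}

First consider $\imath_U-\imath_V$ as a function of $(\bM,\bY)$, given $(\Omega,\bV)$. Its increments are
\[
\log\frac{P(M_j|K,\bU,\bY,M_{\sm j})}{P(M_j|K,\bV,\bY,M_{\sm j})}\qquad\text{and}\qquad
\log\frac{P(Y_j|K,\bU,\bM,Y_{\sm j})}{P(Y_j|K,\bV,\bM,Y_{\sm j})}.
\]
They are slacks, because $\bV$ can be added to the conditioning in the numerators. Their means are at most $H(\bar X_j|B_{\sm j})$ and $H(X_j|K,\bM,Y_{\sm j})$. By Lemma~\ref{lem:dec} and~\eqref{eq:X}, rule (V2) applies. Given $\Omega$, the sequence $\bV$ is independent of $(\bM,\bY)$, so averaging over it does not increase the variance. Hence
\begin{equation}\label{eq:R0}
R=R_0+o_P(\sqrt n),\qquad\text{where }R_0=\E[R|\Omega].
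\end{equation}

Next write
\[
A^*=\log\frac{P(\bZ,\rZ)}{q_Z^n(\bZ)\,\bar W_e^n(\rZ|\rX)}+\log\frac{W^n(\bY|\bX)\,\bar W_e^n(\rZ|\rX)}{P(K,\bY,\rZ)} .
\]
Compare~\eqref{eq:E} with its starred version. Since $h_Y-h_Y^*$ is a slack, \eqref{eq:gaps} gives $\E(\Delta_1^*+\Delta_2^*)=o(n)$. So the increments in $Z_j$ and $Y_j$ are handled exactly as in Section~\ref{sub:fwd}. Up to sign, the increments in $\bar Z_j$ are slacks with means $I(\bar X_j;\bar Z_j|\bZ,\bar Z_{\sm j})$ and $I(\bar X_j;\bar Z_j|K,\bY,\bar Z_{\sm j})$. The second mean is at most the first, because $\bZ$ is generated from $\bY$. By Lemma~\ref{lem:dec} and (V2), equation~\eqref{eq:A0} holds in case (c) as well. With $m_Y,m_Z,\zeta_1,\zeta_3,b_3$ defined as before, \eqref{eq:finE} follows.

Put $\zeta_2=(\bar\Sigma-\E[\bar\Sigma|\Omega])/\sqrt n$ and
\[
b_1=\frac{G+\la R_0+m_Y-A_0}{\sqrt n},\qquad b_2=\frac{m_Y+n\bar C-R_0}{\sqrt n}.
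\]
The terms $A_0$ and $R_0$ cancel in $b_1+\la b_2+b_3$, which is at most $c+o(1)$ by~\eqref{eq:dual} and~\eqref{eq:kkt}. This time we use~\eqref{eq:B1} and~\eqref{eq:B2} separately. We have $h_Y\ge h_Y^*-O_P(1)\ge A^*-\Sigma_Y-O_P(1)$ and $\Lambda\le\bar\Sigma+O_P(1)$. With~\eqref{eq:A0} and~\eqref{eq:R0} we obtain
\[
h_B/\sqrt n\ge\max\{-b_1-\zeta_1,\ -b_2-\zeta_1-\zeta_2\}-o_P(1).
\]

Replace $\tau_i$ by $T_i$ in the definition of $L_i$. Since $\log\pi F$ is Lipschitz in $\pi$, Lemma~\ref{lem:T} shows that this changes the centered sum in~\eqref{eq:lin} by $o_P(\sqrt n)$ and the pair~\eqref{eq:vars} by $o_P(1)$. Given $\Omega$, the variables $\zeta_1$ and $\zeta_2$ are therefore, up to $o_P(1)$, independent normalized sums of independent bounded terms.

Finally, let $\hat p_{\bar X}$ be the type of $\rX$. Then $I(\rX;\bM)\le n\E I(\hat p_{\bar X},\bar W)+O(\log n)$. By~\eqref{eq:rev}, $\hat p_{\bar X}$ approaches the set of capacity-achieving inputs in probability. So the three conditional variances are within $o_P(1)$ of those of some $\sigma(\Omega)\in\cS$. The central limit theorem proves Lemma~\ref{lem:normal}, and with it Lemma~\ref{lem:up}.

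\section{Binary Case (Corollary~\ref{cor:bin})}\label{sec:bin}

Since $\bar C<\beta h(p)$, we have $\Gamma(r_0)<I(U;V)$ and hence $\la>0$. By symmetry and uniqueness, $g$ is constant, so $\sigma_0=0$. Clearly $\sigma_3=0$. The function $x\mapsto h(p*h^{-1}(x))$ is strictly convex~\cite{wz}, so $\Pi$ is a single symmetric pair. The constraint in~\eqref{eq:C} is tight, which identifies this pair as $(a,1-a)$ and $(1-a,a)$. Now~\eqref{eq:binpar} follows from~\eqref{eq:stat} and~\eqref{eq:sig}.

Let $\Phi(c)=\inf\{\eps_\sigma(b_1,b_2):b_1+\la b_2\le c\}$. Then $\kappa_\alpha(c)=\min\{\alpha\Phi(c),1-\alpha\}$. The condition in~\eqref{eq:sstar} becomes $\Phi(-s)\le\eps/(1-\delta)$, which gives~\eqref{eq:bins}.

Suppose $\theta>a$. For any $U'\to\bar X\to\bar Y$, the posterior odds of $U'$ under the two outputs differ by a factor of at most $e^{2L(\theta)}$. The odds of the two points of $\Pi$ differ by the larger factor $e^{2L(a)}$. So $\bar W$ is unmatched and Theorem~\ref{thm:main} applies. If $\beta\le1$, then $\beta[h(p*\theta)-h(\theta)]<\bar C$. Since $h(p*x)-h(x)$ decreases on $[0,\frac12]$, this forces $a<\theta$.

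Suppose $\theta=a$, so that $\beta>1$. The sender sets aside $n$ source letters and transmits $\bar X_j=X_j\oplus U_j$. The receiver forms $Y_j=\bar Y_j\oplus V_j$. This creates a BSC from $X$ to $Y$ with crossover probability $p*a$, about whose input the eavesdropper learns nothing. Together with the remaining source letters it is a regular system of type (a), with ratio $\beta-1$ and no reversed component.

The definition of $a$ gives $(\beta-1)[h(p*a)-h(a)]=\log2-h(p*a)$. So the new system has the same optimal $T$, the same $\la$ and the same capacity $\beta[\log2-h(p*a)]$. Its only nonzero variance is
\[
\big[(\beta-1)p(1-p)+(p*a)(1-p*a)\big]L(p*a)^2=\sigma_1^2+\Big(\frac{\la}{1+\la}\Big)^2\sigma_2^2,
\]
where we used $(p*a)(1-p*a)=p(1-p)+(1-2p)^2a(1-a)$. Lemma~\ref{lem:low} for the new system gives the first inequality of the corollary.

For the second, take a minimizer $(b_1,b_2)$ in~\eqref{eq:bins}. The half-plane
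\[
\{(1+\la)\sigma_1\sN_1+\la\sigma_2\sN_2>b_1+\la b_2\}
\]
is contained in the event that defines $\eps_\sigma(b_1,b_2)$, and it has strictly smaller probability. This gives the strict inequality.

\section{Conclusions}\label{sec:end}

For finite sources and reversely degraded channels with a useful legitimate channel, fixed positive tolerances with $\eps+\delta<1$ change the key length $nC$ of~\cite{kdw} by only $O(\sqrt n)$. For regular systems we found the coefficient of $\sqrt n$. Unlike the capacity, the best attainable coefficient can depend on whether the reversed component matches the optimal quantizer.

We have not determined the coefficient outside the regular class. In the binary example we have only bounds when $\theta\le a$, and we do not know whether~\eqref{eq:bins} remains exact for $\theta<a$. Gaussian alphabets and a source at the eavesdropper are also not covered.

\appendices

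\section{Proof of Lemma~\ref{lem:opt}}\label{app:opt}

(i) Let $p^*$ attain $\psi$, and put $q_Y=p^*W$ and $q_Z=q_Y\Theta$. Suppose first that $\la>0$ or that $\Theta$ is contracting. Suppose some input $x$ gives mass $a_1>0$ to $\{q_Y=0\}$. It then gives mass $a_2\le a_1$ to $\{q_Z=0\}$, and $a_2<a_1$ if $\Theta$ is contracting. Moving weight $t$ to $x$ changes $(1+\la)I(X;Y)-I(X;Z)$ by
\[
\big((1+\la)a_1-a_2\big)\,t\log(1/t)+O(t),
\]
which is positive for small $t$. This contradicts optimality, so $q_Y$ is positive. The objective is then differentiable at $p^*$. Its derivative toward $x$ is nonpositive, and this is~\eqref{eq:kkt} with the stated kernel.

In the remaining case $\la=0$. Apply the preceding argument to positive multipliers tending to zero, drop the nonnegative second term of~\eqref{eq:kkt}, and take a limit point of the kernels. Lower semicontinuity of relative entropy gives~\eqref{eq:kkt} for any positive $q_Y$.

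(ii) If an optimal triple has $r_0=0$, then $I(X;Y|Z)=0$, and any input with $I(X;Y)>0$ is also optimal. Next, a point $\pi\in\Pi$ maximizes $\Psi(\pi)-\sum_u\pi(u)g(u)$, which is smooth near $\pi$ within the face that it spans. So the two sides of~\eqref{eq:stat} differ by a constant on the support of $\pi$. Averaging under $\pi$ shows that the constant is zero.

(iii) If $I(T;U|V)=0$, then $p(t|u)=p(t|v)$ for all $u,v$, so $T$ is independent of $U$. Thus $\Gamma(0)=0$, while $\Gamma(r)>0$ for $r>0$ by concavity. Hence $C>0$, and every optimal triple has $r_0>0$ and $I(T;V)>0$. Some $\imath(t;\cdot)$ is then nonconstant. Since $F$ is positive, $\sigma_1>0$.

If $\la>0$, the term $-\la D(\pi\|p_U)$ has infinite inward slope at the boundary of the simplex, while the other terms are smooth. So the points of $\Pi$ have full support.

Suppose $\Gamma$ is not differentiable at some $r>0$. It then has two distinct positive supergradients there. A variable $T$ attaining $\Gamma(r)$ attains $\phi$ for both multipliers. Its posteriors satisfy~\eqref{eq:stat} for both, each with its own $g$, and for all $u$. These two independent linear equations determine $\log[\pi(u)/p_U(u)]$. So all the posteriors coincide, which contradicts $\Gamma(r)>0$.

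Finally, $\Gamma(r)\le\phi+\la r$ for all $r$, with equality at $r_0$ by complementary slackness. So $\la=\Gamma'(r_0)$, and~\eqref{eq:stat} then determines $g$.

\section{Strict Inequality Below $s^*$}\label{app:strict}

Let the system be regular and $s<s^*$. Choose $t>0$ such that $s+t$ satisfies the condition in~\eqref{eq:sstar}. By monotonicity $s$ satisfies it too. Suppose that equality holds at $s$ for some $\alpha$. Then $0<\alpha<1$, because $\kappa_0=\kappa_1=0$. Moreover, $\kappa_\alpha(c+t)=\kappa_\alpha(c)$ almost surely for $c=\sigma_0\sN_0-s-t$.

If $\sigma_0>0$, then $\kappa_\alpha$ is constant and hence zero. This contradicts $\eps,\delta>0$.

If $\sigma_0=0$, let $\mathcal P$ be the closure of the set of pairs $(\eps_\sigma(b_1,b_2),\delta_\sigma(b_3))$ allowed in~\eqref{eq:kappa} at $c=-s-t$. By the separation theorem, $(\eps,\delta)$ dominates a convex combination of points of $\mathcal P$. By the assumed equality, each point $(x,y)$ in this combination attains $\kappa_\alpha(c)$. Take a sequence of parameters approaching such a point.

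If $0<x<1$, then $\min(b_1,b_2)$ stays bounded. Raising $b_1$ and $b_2$ by $t/(1+\la)$ lowers $\eps_\sigma$ by an amount bounded away from zero, which contradicts $\kappa_\alpha(c+t)=\kappa_\alpha(c)$. If $x=0$, then $b_1,b_2\to\infty$, so $b_3\to-\infty$ and $y=1$. Hence $x+y\ge1$ at every point of the combination. This contradicts $\eps+\delta<1$.

\end{document}
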